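\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{OP}}}
\DeclareMathOperator{\Ent}{Ent}

\title{Entropic Independence by Tilting: Elementary Proofs for Fractionally
Log-Concave Distributions and High-Temperature Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

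\begin{document}
\maketitle

\begin{abstract}
Anari, Jain, Koehler, Pham and Vuong characterized entropic independence by a
tangent inequality for the generating polynomial, and showed that it holds
under all external fields exactly for fractionally log-concave distributions.
Their principal application is a modified log-Sobolev inequality with constant
$(1-\op{J})/n$, and $O(n\log n)$ mixing, for the Glauber dynamics of Ising
models with $0\preceq J\prec I$. We give short, self-contained proofs of both
results with no loss in the constants.

The characterization is obtained by making two substitutions in one identity.
For the Ising model we take a worst counterexample, choosing the temperature,
the external field and the test distribution together. The first derivative
test in the field gives an estimate that the second derivative test
contradicts. The proof uses no measure decomposition, stochastic calculus,
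covariance bound or Bakry--\'Emery theory. Keeping one term that it discards
improves the constant.
\end{abstract}

\section{Introduction}

Let $\mu$ be a probability distribution on $\binom{[n]}{k}$. The following
Markov chains are a standard way to sample from it.

\begin{definition}[Down-up random walks]
The kernel $D_{k\to\ell}$ sends a $k$-set to a uniformly random $\ell$-subset.
A step of the $k\leftrightarrow\ell$ down-up walk applies $D_{k\to\ell}$, and
then draws a sample of $\mu$ conditioned to contain the resulting subset.
\end{definition}

Anari, Jain, Koehler, Pham and Vuong \cite{AJKPV} obtained sharp mixing times
for such walks through the following notion.

\begin{definition}[Entropic independence]
For $\alpha\in(0,1]$, call $\mu$ \emph{$(1/\alpha)$-entropically independent}
if every distribution $\nu$ on $\binom{[n]}{k}$ satisfies
\[
 \alpha k\,\KL{\nu D_{k\to1}}{\mu D_{k\to1}}\le\KL{\nu}{\mu}.
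\]
\end{definition}

Write $g_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i$ for the generating polynomial.
Write $\lambda*\mu$ for the tilt of $\mu$ by the external field $\lambda$, so
that $(\lambda*\mu)(S)\propto\mu(S)\prod_{i\in S}\lambda_i$. Powers and products
of vectors are taken coordinatewise. Following \cite{AASV}, $\mu$ is
\emph{$\alpha$-fractionally log-concave} if $\log g_\mu(z^\alpha)$ is concave
on $\R^n_{\ge0}$. The main result of \cite{AJKPV} ties these notions together.

\begin{theorem}[\cite{AJKPV}]\label{thm:ei}
Let $\alpha\in(0,1]$ and $p=\mu D_{k\to1}$. Then $\mu$ is
$(1/\alpha)$-entropically independent if and only if
\begin{equation}\label{eq:tangent}
 g_\mu(z^\alpha)^{1/(\alpha k)}\le\ip{p}{z}
 \qquad\text{for all }z\in\R^n_{\ge0}.
\end{equation}
Furthermore, $\mu$ is $\alpha$-fractionally log-concave if and only if
$\lambda*\mu$ is $(1/\alpha)$-entropically independent for every
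$\lambda\in\R^n_{>0}$. In particular, $\alpha$-fractional log-concavity implies
$(1/\alpha)$-entropic independence.
\end{theorem}

\paragraph{Prior work on entropy and duality.}
The original proof uses strong duality for a minimum relative entropy program,
the equivalence of log-concavity and root-concavity for homogeneous functions,
and an induction over the faces of the orthant with an analysis of critical
points. The first equivalence can also be seen as an instance of the classical
duality between entropy inequalities and bounds on Laplace transforms
\cite{AG,CCE}; see \cite{CS} for a recent account. In a related setting, Jain,
Pham and Vuong \cite{JPV} shorten a duality argument of Chen and Eldan
\cite{CE} by using the Donsker--Varadhan formula.

\paragraph{This work.}
We reprove Theorem~\ref{thm:ei} and its two applications in \cite{AJKPV}. Our
proof of Theorem~\ref{thm:ei} needs none of the three original ingredients. It
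writes the classical duality as an identity, from which both directions follow
because relative entropy is nonnegative. The gain there is one of economy. The
new idea of this paper is in the proof for the Ising model,
Theorem~\ref{thm:ising}, which is the hardest part of \cite{AJKPV}.

\subsection{Application: fractionally log-concave polynomials}

We say that a chain $P$, reversible with respect to $\mu$, satisfies the
\emph{modified log-Sobolev inequality} (MLSI) with constant $\rho$ if
\begin{equation}\label{eq:mlsi}
 \cE_P(f,\log f):=\E_\mu[f\,(I-P)\log f]\ \ge\ \rho\Ent_\mu[f]
 \qquad\text{for all }f>0,
\end{equation}
where $\Ent_\mu[f]=\E_\mu[f\log f]-\E_\mu[f]\log\E_\mu[f]$. The \emph{link}
$\mu_T$ is the law of $S\setminus T$ for $S\sim\mu$ conditioned on
$S\supseteq T$.

\begin{theorem}[\cite{AJKPV}]\label{thm:walk}
Suppose that $\mu$ is $\alpha$-fractionally log-concave, or only that all its
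links are $(1/\alpha)$-entropically independent. Put $r=1/\alpha$ and let
$0\le\ell\le k-\lceil r\rceil$. Then for all $\nu$,
\[
 \KL{\nu D_{k\to\ell}}{\mu D_{k\to\ell}}\le(1-\kappa)\,\KL{\nu}{\mu},
 \qquad \kappa=\prod_{j=k-\ell+1}^{k}\Bigl(1-\frac rj\Bigr),
\]
and the $k\leftrightarrow\ell$ walk satisfies the MLSI with constant $\kappa$.
For integer $r$ we have $\kappa=\binom{k-\ell}{r}/\binom kr$, and in general
\[
 \kappa\ge\frac{(k-\ell+1-r)^{r-\lceil r\rceil}
 \prod_{i=0}^{\lceil r\rceil-1}(k-\ell-i)}{(k+1)^r}.
\]
\end{theorem}

The case $\alpha=1$ is due to Cryan, Guo and Mousa \cite{CGM}.

\subsection{Application: high-temperature Ising models}

For a symmetric matrix $J$ and a vector $h\in\R^n$, the Ising measure on
$\Omega=\{\pm1\}^n$ is
\[
 \mu_{J,h}(x)\propto\exp\bigl(\tfrac12\ip{x}{Jx}+\ip{h}{x}\bigr).
\]
The diagonal of $J$ does not affect the measure, so one can always arrange that
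$J\succeq0$. Let $P_i$ resample the $i$-th spin given the others. The Glauber
dynamics is $P=\frac1n\sum_iP_i$.

\begin{theorem}[\cite{AJKPV}]\label{thm:ising}
Let $\mu=\mu_{J,h}$, where $J\succeq0$, $\op{J}<1$ and $h$ is arbitrary.
\begin{enumerate}
\item[(a)] Every distribution $\nu$ on $\Omega$ satisfies
\[
 \KL{\nu P}{\mu}\le\Bigl(1-\frac{1-\op{J}}{n}\Bigr)\KL{\nu}{\mu},
\]
and $P$ satisfies the MLSI with constant $(1-\op{J})/n$.
\item[(b)] For $\varepsilon\in(0,\frac12]$ and any initial state, the chain is
within total variation distance $\varepsilon$ of $\mu$ after
$O\bigl(n\log(n/\varepsilon)/(1-\op{J})\bigr)$ steps. The implied constant is
absolute.
\end{enumerate}
\end{theorem}

\begin{remark}[Normalization]
The constant $\rho_0$ of \cite{AJKPV} is defined with $2\Ent_\mu[f]$ in the
denominator, but the inequality derived there is \eqref{eq:mlsi} with
$\rho=(1-\op{J})/n$. An extra factor of $2$ would be false already for $J=0$.
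Indeed, let $f$ depend only on $x_1$ and make that spin uniform under
$\nu=f\mu$. Then $n\,\cE_P(f,\log f)=\KL{\nu}{\mu}+\KL{\mu}{\nu}$. As
$h_1\to\infty$, the first term, which equals $\Ent_\mu[f]$, diverges, and the
second stays below $\log2$.
\end{remark}

\paragraph{Comparison to previous work.}
We know of three earlier routes to the entropy inequality in
Theorem~\ref{thm:ising}.

The original one reduces to rank one by the needle decomposition of Eldan,
Koehler and Zeitouni \cite{EKZ}, which is built by stochastic calculus. It then
uses a weighted Dobrushin estimate, a non-uniform version of
Theorem~\ref{thm:ei} and an induction on $n$.

Chen and Eldan \cite{CE} run stochastic localization until the measure is a
product. They need a covariance bound for all tilts of all intermediate
measures, and a lemma that converts it into an entropy bound. Anari, Koehler
and Vuong \cite{AKV} sharpen the covariance bound by trickle-down.

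The shortest route starts from Bauerschmidt and Bodineau \cite{BB}, who write
$\mu$ as a mixture of product measures with a strongly log-concave mixing
measure on $\R^n$; see also \cite{BBD}. Kumar, Sarkar, Tian and Zhu
\cite[Appendix~C.2]{KSTZ} recover the Ising results of \cite{EKZ,AJKPV} in this
way from a general inequality for mixtures. This route is brief once its inputs
are granted. One of them is the log-Sobolev inequality for the mixing measure,
that is, the Bakry--\'Emery theorem \cite{BE}.

The proof below has no input of that depth, and takes about a page in full. It
differentiates finite sums, and the inequalities it uses are Jensen's,
Pinsker's on two points, and the fact that conditioning reduces entropy.

\subsection{Techniques}

Both proofs track how relative entropy changes under a tilt. For
Theorem~\ref{thm:ei}, we tilt $\mu$ by $z^\alpha$ and its marginal $p$ by $z$.
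The two sides of the entropic independence inequality then change by the same
amount, apart from the normalizing term $\log g_\mu(z^\alpha)$. We can choose
$z$ to make one side vanish, or choose $\nu$ to make the other side vanish.

For Theorem~\ref{thm:ising}, let $\cD=\KL{\nu}{\mu}$ and let $\cC$ be the sum
of the single-site conditional relative entropies. We minimize
$\cC-(1-t\op{J})\cD$ over $t\in[0,1]$, over all Ising measures $\mu$ with
interaction $tJ$, and over all $\nu$. Ising weights solve a heat equation in
$t$ and the field. So the second derivative test excludes a negative minimum,
provided that the means of $\nu$ and $\mu$ are close in terms of $\cD$. This
calculation is the deterministic form of the entropy decay and supermartingale
computations for stochastic localization \cite{EKZ,CE} and the Polchinski flow
\cite{BBD}.

Closeness of the means is called entropic stability in \cite{CE}, and it is the
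step that requires covariance bounds. Our observation is that it is needed only
at the minimizer, where it follows at once from stationarity in the field of
$\mu$. We have not seen this used before. Studying an extremal test function is
an old method, due to Rothaus \cite{Rot} and applied to entropy contraction in
\cite{CMS}. Joint optimization over a measure and a test function appears in
\cite{BK}, for log-concave measures.

For part (b), we wait until every site has been updated, which gives a warm
start independent of $h$. This idea comes from \cite{ALOVV} and is also used in
\cite{AJKPV,Wang}. We verify it by a direct comparison with independent spins.

\subsection{Organization}

Section~\ref{sec:prelim} lists the standard facts we use. Section~\ref{sec:ei}
proves Theorem~\ref{thm:ei}. Sections~\ref{sec:ising} and~\ref{sec:mixing}
prove the two parts of Theorem~\ref{thm:ising} and do not depend on
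Section~\ref{sec:ei}. Appendix~\ref{sec:deferred} contains the proof of
Theorem~\ref{thm:walk}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Relative entropy}

All state spaces are finite and logarithms are natural. We write $\nu\ll\mu$ if
$\nu$ vanishes wherever $\mu$ does. The relative entropy
$\KL{\nu}{\mu}=\sum_x\nu(x)\log(\nu(x)/\mu(x))$ lies in $[0,\infty]$ and is
finite exactly when $\nu\ll\mu$. It is convex and lower semicontinuous in
$(\nu,\mu)$. It obeys the chain rule, the data processing inequality, and
Pinsker's inequality $2d_{\mathrm{TV}}(\nu,\mu)^2\le\KL{\nu}{\mu}$. For
distributions on $\{\pm1\}$, the last of these reads
\begin{equation}\label{eq:pinsker}
 (\E_\nu X-\E_\mu X)^2\le2\,\KL{\nu}{\mu}.
\end{equation}
(As a function of $u=\E_\nu X$, the relative entropy has its minimum $0$ at
$u=\E_\mu X$, and its second derivative is $1/(1-u^2)\ge1$.)

\subsection{Markov chains and functional inequalities}

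\begin{lemma}[Standard]\label{lem:mlsi}
Let $P$ be reversible with respect to $\mu$. If
$\KL{\nu P}{\mu}\le(1-\rho)\KL{\nu}{\mu}$ for all $\nu\ll\mu$, then $P$
satisfies the MLSI with constant $\rho$.
\end{lemma}

\begin{proof}
Scale $f$ so that $\nu=f\mu$ is a distribution. Then
$\Ent_\mu[f]=\KL{\nu}{\mu}$, and
\[
 \cE_P(f,\log f)=\E_\nu\log f-\E_{\nu P}\log f
 =\KL{\nu}{\mu}-\KL{\nu P}{\mu}+\KL{\nu P}{\nu}\ge\rho\,\KL{\nu}{\mu}.
 \qedhere
\]
\end{proof}

\section{Fractional log-concavity and entropic independence}\label{sec:ei}

\begin{proof}[Proof of Theorem~\ref{thm:ei}]
Only distributions $\nu\ll\mu$ matter, so we may delete the elements with
$p_i=0$. Put $F(z)=\log g_\mu(z^\alpha)$ and $q=\nu D_{k\to1}$. Let $z\ge0$
satisfy $\ip{p}{z}=1$ and be positive on the support of $q$, so that
$zp=(z_ip_i)_i$ is a distribution. Since
\[
 \E_{S\sim\nu}\log\frac{(z^\alpha*\mu)(S)}{\mu(S)}
 =\alpha k\sum_iq_i\log z_i-F(z),
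\]
we have the identity
\begin{equation}\label{eq:identity}
 \KL{\nu}{\mu}-\alpha k\,\KL{q}{p}
 =\KL{\nu}{z^\alpha*\mu}-\alpha k\,\KL{q}{zp}-F(z).
\end{equation}

Assume \eqref{eq:tangent}. Given $\nu$, take $z=q/p$. Then $\KL{q}{zp}=0$ and
$F(z)\le0$, so \eqref{eq:identity} is nonnegative. This is entropic
independence.

Conversely, assume entropic independence. Given $z>0$ with $\ip{p}{z}=1$, take
$\nu=z^\alpha*\mu$. Then \eqref{eq:identity} gives $F(z)\le0$, and
\eqref{eq:tangent} follows by homogeneity and continuity.

Finally, \eqref{eq:tangent} is equivalent to
\begin{equation}\label{eq:plane}
 F(z)\le\alpha k\,(\ip{p}{z}-1)\qquad\text{for all }z>0.
\end{equation}
One direction is $\log u\le u-1$, and for the other we again restrict to
$\ip{p}{z}=1$. As $F(\one)=0$ and $\nabla F(\one)=\alpha kp$, inequality
\eqref{eq:plane} says that $F$ lies below its tangent plane at $\one$. For
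$y>0$, replacing $\mu$ by $y^\alpha*\mu$ replaces $F(z)$ by $F(yz)-F(y)$. Hence
$y^\alpha*\mu$ is $(1/\alpha)$-entropically independent exactly when $F$ lies
below its tangent plane at $y$. This holds for every $y>0$ exactly when $F$ is
concave on $\R^n_{>0}$, or equivalently, by continuity, on $\R^n_{\ge0}$.
\end{proof}

\section{MLSI for Ising measures}\label{sec:ising}

For nonnegative weights $a\ll b$ on $\Omega=\{\pm1\}^n$ and a set
$B\subseteq\Omega$, define
\[
 K_B(a,b)=\sum_{x\in B}a(x)\log\frac{a(x)}{b(x)}-a(B)\log\frac{a(B)}{b(B)}
 =a(B)\,\KL{a(\cdot\mid B)}{b(\cdot\mid B)}.
\]
This is homogeneous of degree one in $a$ and of degree zero in $b$. Sets with
$a(B)=0$ have $K_B=0$ and are left out of all sums. An \emph{edge} in direction
$i$ is a pair of points of $\Omega$ that differ only in coordinate $i$. Put
\[
 \cC(a,b)=\sum_{\text{edges }e}K_e(a,b),\qquad \cD(a,b)=K_\Omega(a,b).
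\]
For distributions $\nu\ll\mu$, these are
\begin{equation}\label{eq:CD}
 \cC(\nu,\mu)=\sum_{i=1}^n\E_{X\sim\nu}
 \log\frac{\nu(X_i\mid X_{-i})}{\mu(X_i\mid X_{-i})},
 \qquad \cD(\nu,\mu)=\KL{\nu}{\mu}.
\end{equation}

\begin{proposition}[Approximate tensorization]\label{prop:at}
Let $\eta>0$, $0\preceq J\preceq\eta I$ and $\mu=\mu_{J,h}$. Then
$\cC(\nu,\mu)\ge(1-\eta)\,\cD(\nu,\mu)$ for every distribution $\nu$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:ising}(a)]
By the chain rule, the $i$-th term of $\cC(\nu,\mu)$ in \eqref{eq:CD} is
$\KL{\nu}{\mu}-\KL{\nu P_i}{\mu}$. Convexity therefore gives
$\KL{\nu P}{\mu}\le\cD(\nu,\mu)-\cC(\nu,\mu)/n$. Apply
Proposition~\ref{prop:at} with $\eta\downarrow\op{J}$, and then
Lemma~\ref{lem:mlsi}.
\end{proof}

\subsection{Approximate tensorization from a worst counterexample}

For $s\in\R$ and $v\in\R^n$, set
\[
 Q(x)=\tfrac12\ip{x}{Jx},\qquad
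 w(x)=e^{sQ(x)+\ip{v}{x}},\qquad
 L=\partial_s-\tfrac12\sum_{i,j}J_{ij}\,\partial_{v_i}\partial_{v_j}.
\]
For each $x$, the weight $w(x)$ is a function of $(s,v)$ with $Lw(x)=0$.

\begin{lemma}\label{lem:derivatives}
Let $\nu\ll\mu$ be distributions with $\nu(B)>0$, and put
$\Delta_B=\E_\nu[X\mid B]-\E_\mu[X\mid B]\in\R^n$. At $(s,v)=(0,0)$,
\begin{align}
 \nabla_vK_B(\nu,w\mu)&=-\nu(B)\,\Delta_B,\label{eq:first}\\
 L\,K_B(w\nu,w\mu)&=\tfrac12\,\nu(B)\,\ip{\Delta_B}{J\Delta_B}.
 \label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Write $N=(w\nu)(B)$, $M=(w\mu)(B)$ and $\nabla=\nabla_v$. At the origin,
$\nabla N/N=\E_\nu[X\mid B]$ and $\nabla M/M=\E_\mu[X\mid B]$. Up to a constant,
$K_B(\nu,w\mu)$ equals $\nu(B)\log M-\sum_{x\in B}\nu(x)\log w(x)$, which gives
\eqref{eq:first}. Next,
\[
 K_B(w\nu,w\mu)=\sum_{x\in B}w(x)\,\nu(x)\log\frac{\nu(x)}{\mu(x)}
 -N\log\frac NM .
\]
The operator $L$ annihilates the sum, and also $N$ and $M$, because each is a
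linear combination of the $w(x)$. So only the second derivatives of
$N\log(N/M)$ in $(N,M)$ contribute. They are $1/N$, $-1/M$ and $N/M^2$, and they
give $\frac12N\ip{u}{Ju}$ with $u=\nabla N/N-\nabla M/M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:at}]
Consider triples $(t,\pi,\nu)$, where $t\in[0,1]$, $\pi=\bigotimes_i\pi_i$ is a
product distribution on $\Omega$, and $\nu$ is any distribution on $\Omega$.
The $\pi_i$ may be point masses, so the triples form a compact set. To each
triple attach the distribution $\mu\propto e^{tQ}\pi$, and when $\nu\ll\mu$ put
\[
 \Phi=\cC(\nu,\mu)-(1-t\eta)\,\cD(\nu,\mu).
\]
We show that $\Phi\ge0$. The proposition is the case $t=1$,
$\pi(x)\propto e^{\ip{h}{x}}$.

\medskip\noindent\emph{Step 1: choose a worst counterexample.}
Write $\Phi=(\cC-\cD)+t\eta\,\cD$. With $X\sim\nu$ and $H$ the Shannon entropy,
\[
 \cC-\cD=H(X)-\sum_iH(X_i\mid X_{-i})
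 +\E\log\frac{\mu(X)}{\prod_i\mu(X_i\mid X_{-i})}.
\]
The factors $\pi_i(x_i)$ cancel in the last fraction, whose value at $x$ is
\[
 \frac{e^{tQ(x)}}{\E_\pi e^{tQ}}\;
 \prod_i\frac{\E_{y\sim\pi_i}e^{tQ(y,x_{-i})}}{e^{tQ(x)}}.
\]
This is positive and continuous in $(t,\pi)$, and equals $1$ at $t=0$. Thus
$\cC-\cD$ extends continuously to all triples. It is nonnegative at $t=0$,
since $H(X)=\sum_iH(X_i\mid X_{<i})\ge\sum_iH(X_i\mid X_{-i})$. The term
$t\eta\,\KL{\nu}{\mu}$ is lower semicontinuous, with the convention
$0\cdot\infty=0$. So $\Phi$ extends to a lower semicontinuous function on all
triples, and attains its minimum $m$.

Suppose that $m<0$, and fix a minimizer. Then $t>0$, hence
$\KL{\nu}{\mu}<\infty$ and $\nu\ll\mu$. From now on $\cC$ and $\cD$ without
arguments denote the values at the minimizer, and $\delta=1-t\eta$. We have
$0\le\cC<\delta\cD$, and in particular $\delta>0$.

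\medskip\noindent\emph{Step 2: tilt $\mu$ alone.}
Tilting $\mu$ by $e^{\ip{v}{x}}$ replaces $\pi$ by another product distribution
with the same support. So $\Phi$ is stationary under this change, and
\eqref{eq:first} gives
\[
 \delta\,\Delta_\Omega=\sum_e\nu(e)\,\Delta_e .
\]
For an edge $e$ in direction $i$, only the $i$-th coordinate of $\Delta_e$ can
be nonzero, and the masses $\nu(e)$ of these edges sum to $1$. Jensen's
inequality in each coordinate, followed by \eqref{eq:pinsker} on each edge,
yields
\begin{equation}\label{eq:stable}
 \delta^2\|\Delta_\Omega\|_2^2\le\sum_e\nu(e)\|\Delta_e\|_2^2
 \le2\cC<2\delta\cD .
\end{equation}

\medskip\noindent\emph{Step 3: tilt $\nu$ and $\mu$ together.}
For $-t\le s\le0$ and $v\in\R^n$, the normalizations of $w\nu$ and $w\mu$ come
from a triple with first entry $t+s$. By minimality and homogeneity,
\[
 G(s,v):=\cC(w\nu,w\mu)-(\delta-s\eta)\,\cD(w\nu,w\mu)-m\,(w\nu)(\Omega)\ge0,
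\]
with equality at the origin. There we must have $\partial_sG\le0$ and
$\nabla_v^2G\succeq0$. As $J\succeq0$, it follows that $LG(0,0)\le0$. But $L$
annihilates $(w\nu)(\Omega)$, so \eqref{eq:second} gives
\begin{equation}\label{eq:LG}
 LG(0,0)=\frac12\sum_e\nu(e)\ip{\Delta_e}{J\Delta_e}
 -\frac\delta2\ip{\Delta_\Omega}{J\Delta_\Omega}+\eta\cD
 \ \ge\ \eta\Bigl(\cD-\frac\delta2\|\Delta_\Omega\|_2^2\Bigr).
\end{equation}
The right side is positive by \eqref{eq:stable}, a contradiction.
\end{proof}

\subsection{A better constant from the discarded term}

The sum over edges in \eqref{eq:LG} was bounded below by zero, although
\eqref{eq:stable} gives more. The resulting improvement is not needed elsewhere
in the paper.

\begin{proposition}\label{prop:better}
Let $A$ be symmetric with zero diagonal and spectrum in $[-\gamma,\theta]$,
where $\gamma,\theta>0$. For $\mu=\mu_{A,h}$ and every distribution $\nu$,
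\[
 \cC(\nu,\mu)\ge\Bigl(1-\theta\,\frac{e^\gamma-1}{\gamma}\Bigr)\cD(\nu,\mu).
\]
\end{proposition}

\begin{proof}
Take $J=A+\gamma I$ and $\eta=\gamma+\theta$. Repeat the preceding proof with
$1-t\eta$ replaced by $\delta(t)=1-\theta(e^{\gamma t}-1)/\gamma$. Steps 1 and
2 are unchanged, because $1-\delta(t)$ is continuous, zero at $t=0$ and
positive for $t>0$. In Step 3, the coefficient $\delta-s\eta$ becomes
$\delta(t+s)$. So the term $\eta\cD$ in \eqref{eq:LG} becomes $-\delta'(t)\cD$,
where $-\delta'(t)=\theta e^{\gamma t}=\eta-\gamma\delta>0$. Since
$J_{ii}=\gamma$, we have $\ip{\Delta_e}{J\Delta_e}=\gamma\|\Delta_e\|_2^2$. Now
\eqref{eq:stable} gives the contradiction
\[
 LG(0,0)\ge\frac{\gamma\delta^2-\eta\delta}{2}\|\Delta_\Omega\|_2^2
 +(\eta-\gamma\delta)\cD
 =(\eta-\gamma\delta)\Bigl(\cD-\frac\delta2\|\Delta_\Omega\|_2^2\Bigr)>0.
 \qedhere
\]
\end{proof}

\begin{remark}
For $\gamma=\theta$ the constant is $2-e^\theta$, which is positive for
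$\theta<\log2\approx0.69$. Proposition~\ref{prop:at} requires $\theta<1/2$, and
the bound of \cite{AKV} reaches about $0.59$. For dense models with small
couplings, such as the Sherrington--Kirkpatrick model, the recent works
\cite{Wang,GSZ,BLO} prove rapid mixing in a larger range by other methods.
\end{remark}

\section{Mixing time for the Ising model using a product comparison}
\label{sec:mixing}

\begin{proof}[Proof of Theorem~\ref{thm:ising}(b)]
Let $\pi(x)\propto e^{\ip{h}{x}}$. Since $0\le Q\le n/2$, we have
$\pi\le e^{n/2}\mu$ pointwise. The field $u=\sum_{j\ne i}J_{ij}x_j$ at site $i$
satisfies $|u|\le\sqrt n\,\op{J}\le\sqrt n$. So an update at $i$ writes the
spin $y$ with probability
\[
 \frac{\pi_i(y)e^{uy}}{\pi_i(1)e^{u}+\pi_i(-1)e^{-u}}
 \le e^{2\sqrt n}\,\pi_i(y).
\]

Run $T=\lceil n\log(2n/\varepsilon)\rceil\ge n$ steps. The chosen sites
$i_1,\dots,i_T$ fail to cover $[n]$ with probability at most
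$ne^{-T/n}\le\varepsilon/2$. Condition on a sequence of sites that covers
$[n]$, and let $\nu$ be the resulting law at time $T$. The spins
$y_1,\dots,y_T$ are written with probability at most
$e^{2\sqrt nT}\prod_j\pi_{i_j}(y_j)$. The state at time $T$ consists of the
last spin written at each site. Summing over the other spins gives
\[
 \nu\le e^{2\sqrt nT}\pi\le e^{2\sqrt nT+n/2}\mu,
 \qquad\text{so}\qquad\KL{\nu}{\mu}\le3T^2 .
\]
By part (a), a further
$T'=\bigl\lceil\frac{n}{1-\op{J}}\log(6T^2/\varepsilon^2)\bigr\rceil$ steps
reduce the relative entropy to at most $\varepsilon^2/2$. By Pinsker's
inequality, the total variation distance is then at most $\varepsilon/2$.
Averaging over the sequence of sites, the distance at time $T+T'$ is at most
$\varepsilon$, and $T+T'=O\bigl(n\log(n/\varepsilon)/(1-\op{J})\bigr)$.
\end{proof}

\appendix
\section{Deferred proofs}\label{sec:deferred}

We follow the local-to-global argument of \cite{AJKPV}, written as a one-step
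recursion. Bernoulli's inequality replaces their estimates for the Gamma
function.

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Suppose first that $F(z)=\log g_\mu(z^\alpha)$ is concave. Set $z_i=c$ for all
$i\in T$. As $c\to\infty$, the function $F-\alpha|T|\log c$ of the remaining
variables tends to $\log g_{\mu_T}(z^\alpha)$ plus a constant. So every link is
$\alpha$-fractionally log-concave, and hence $(1/\alpha)$-entropically
independent by Theorem~\ref{thm:ei}. Only this last property is used below.

Let $\nu\ll\mu$ and $d_j=\KL{\nu D_{k\to j}}{\mu D_{k\to j}}$, so that $d_0=0$.
Reveal the elements of a sample in uniformly random order. With
$T\sim\nu D_{k\to j}$, the chain rule gives
\[
 d_{j+1}-d_j=\E_T\,\KL{\nu_TD_{(k-j)\to1}}{\mu_TD_{(k-j)\to1}}
 \le\frac{r}{k-j}\,\E_T\,\KL{\nu_T}{\mu_T}=\frac{r}{k-j}\,(d_k-d_j).
\]
That is, $d_k-d_{j+1}\ge(1-\frac r{k-j})(d_k-d_j)$. The factors are positive
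for $j<\ell$, so iterating gives $d_k-d_\ell\ge\kappa d_k$. By data processing,
the up step does not increase relative entropy, and Lemma~\ref{lem:mlsi} gives
the MLSI.

It remains to estimate $\kappa$. Put $m=k-\ell$, $R=\lceil r\rceil$ and
$\tau=R-r\in[0,1)$, and write $(x)_R=x(x-1)\cdots(x-R+1)$. Bernoulli's
inequality $1+\tau u\ge(1+u)^\tau$ for $u\ge0$ gives
\[
 \kappa=\prod_{j=m+1}^k\frac{j-R}{j}\Bigl(1+\frac{\tau}{j-R}\Bigr)
 \ge\frac{(m)_R}{(k)_R}\Bigl(\frac{k+1-R}{m+1-R}\Bigr)^{\tau}.
\]
For $\tau=0$ this is an equality, and it is the stated ratio of binomial
coefficients. The general bound follows from $m+1-R\le m+1-r$ and
$(k)_R\,(k+1-R)^{-\tau}\le(k+1)^r$.
\end{proof}

\end{document}
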